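# AN UPPER BOUND OF $2^{n^{o(1)}}$ FOR THE ONE-PARAMETER ASSIGNMENT PROBLEM AND FOR A SINGLE STAGE NON-DUAL SIGNATURE METHOD

Claude

*Autonomous unpublished manuscript*

Abstract. — *If the costs of an $n\times n$ assignment problem are affine functions of one parameter, with arbitrary real coefficients, then the optimal value has at most $2^{n^{o(1)}}$ breakpoints. Equivalently, every planar projection of the assignment polytope has at most $2^{n^{o(1)}}$ vertices. The result extends to transportation and network flow problems whose supplies and capacities are polynomially bounded integers.*

*The same bound holds for the pivots of a signature method that removes an arbitrary linear relaxation of the dual constraints in a single stage, when ties are resolved by perturbation.*

Keywords : Assignment problem, Parametric programming, Dual relaxation, Signatures, Shadows of polytopes.

Résumé. — *Si les coûts d'un problème d'affectation $n\times n$ sont des fonctions affines d'un paramètre, la valeur optimale a au plus $2^{n^{o(1)}}$ points de rupture. Le résultat s'étend aux problèmes de flot dont les offres et les capacités sont des entiers polynomialement bornés. Il borne aussi le nombre de pivots d'une méthode de signature en une seule étape, les égalités étant levées par perturbation.*

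Mots clés : Problème d'affectation, programmation paramétrique, relaxation duale, signatures, projections de polytopes.

## 1. INTRODUCTION

The assignment problem is well understood when its costs are fixed. Much less is known about how its solution moves when the costs move. If edge $(i,j)$ costs $c_{ij}+td_{ij}$, the optimal value is a concave piecewise linear function of $t$. We ask how many breakpoints this function can have.

The question arises naturally in pivoting. Balinski's signature methods [1, 2] keep the dual constraints satisfied and search for a tree with prescribed degrees. Paparrizos [17] observed that dual feasibility is needed only at the end. He relaxed it during stages of pivots, asked for variants with a single stage, and later gave another method that passes through the infeasible region [18]. A general way to obtain a single stage is to relax the dual constraints by amounts $td_{ij}$ and drive $t$ to zero, as in the method of Gass and Saaty [9]. The pivots then occur at breakpoints. Thus our question asks how bad a linear relaxation can be.

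For network flows with large capacities, parametric methods can take exponentially many steps (Zadeh [21], Carstensen [6]). For shortest paths the worst case is $n^{\Theta(\log n)}$ breakpoints. The upper bound is due to Gusfield [10] and the lower bound to Carstensen [5] (*see* also [8, 16]). The lower bound carries over to the assignment problem, but Gusfield's argument does not. Hrubeš and Yehudayoff [12] pose the problem in terms of planar projections, or shadows, of the assignment (Birkhoff) polytope. They give the bounds $2^{\Omega(\log^2 n)}$ and $2^{O(n)}$, which are the best published bounds that we know.

We prove the upper bound

$$\exp\exp O(\varphi(n)),\qquad \varphi(n)=(\ln n)^{3/4}(\ln\ln n)^{1/4}. \tag{1}$$

This is $2^{n^{o(1)}}$. So no family of examples has $2^{n^{\varepsilon}}$ breakpoints, however small the constant $\varepsilon>0$. Total unimodularity alone cannot explain this, because the parametric minimum cut problem can have exponentially many breakpoints [6, 15].

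The main tool concerns fixed costs. Change the supplies of a unit capacity network by $\tau$ units in total, and consider an optimal flow. There may be exponentially many such flows. Nevertheless, after about $\tau$ arcs have been excluded, the cost of every nearly tight residual path is close to a number in one short list. The list is the same for all the flows, and we call it a dictionary.

We use several known ideas. The comparison of potentials in section 2 belongs to the theory of monotone networks [14]. Lemma 4 is a crude form of a lemma of Goemans (*see* [19]). The repeated simultaneous bisection in section 5 is modelled on polynomial partitioning [11], with optimal potentials in place of polynomials. Lemma 12 is region growing [13] in the decremental form of [4], and Lemma 13 uses randomized rounding [20].

Section 2 contains preliminary results and section 3 describes the signature method. Sections 4 and 5 construct the dictionary. Section 6 proves (1) and its consequences. Open questions are listed in the last section.

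## 2. PRELIMINARIES

A network is a directed multigraph $(V,E)$ without loops, with real costs $c_e$. It has at most $M$ nodes and at most $M$ arcs. We put $L=\ln M$ and assume that $M$ exceeds a suitable constant. All norms are $\ell_1$ norms. Consider the problem

$$(\mathrm{FP}):\quad \min\ cx,\quad \text{s. t.}\quad \partial x=b,\quad 0\le x\le 1,$$

where $\partial x(v)$ is the net outflow at $v$. The supply vector $b$ is always the net outflow vector of some 0–1 flow. The $n\times n$ assignment problem is a special case with $M=O(n^2)$.

A potential $p:V\to\mathbb R$ gives the arc $e=(u,v)$ the reduced cost $w_e(p)=c_e-p(u)+p(v)$. A flow $x$ is "compatible" with $p$ if $x_e=0$ whenever $w_e(p)>0$, and $x_e=1$ whenever $w_e(p)<0$.

DEFINITION 1: A "state" is a potential $p$ together with a compatible 0–1 flow $x^p$. We write $\partial p$ for $\partial x^p$. The "defect" of the state is $\|\partial p-b\|$.

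Adding a constant to the potential gives a "translate" of the state. An arc with $x^p_e=0$ is "residual" in its own direction. An arc with $x^p_e=1$ is residual in the opposite direction, with cost $-c_e$. In both cases its "slack" is $|w_e(p)|$. Paths are simple. The slack $w(P)$ of a residual path from $u$ to $v$ is the sum of the slacks of its arcs, so

$$c(P)=p(u)-p(v)+w(P). \tag{2}$$

For states $p,q$, let $X(p,q)$ be the set of arcs that have exactly one end in $\{p>q\}$ and on which the two flows differ. Put

$$\kappa(p,q)=\sum_{v:\,p(v)>q(v)}|\partial p(v)-\partial q(v)|.$$

LEMMA 1: *(a) $|X(p,q)|=\sum_{v:\,p(v)>q(v)}(\partial p(v)-\partial q(v))$. Hence $|X(p,q)|\le\kappa(p,q)$ and $|X(p,q)|+|X(q,p)|\le\|\partial p-\partial q\|$.*

*(b) If a residual arc of $p$ enters $\{p>q\}$ and is not in $X(p,q)$, then at both its ends $|p-q|$ is at most its slack.*

*Proof:* An arc leaving $\{p>q\}$ has $w_e(p)<w_e(q)$. So $w_e(p)<0$ or $w_e(q)>0$, and therefore $x^p_e\ge x^q_e$. The opposite inequality holds on entering arcs. Summation gives (a). In (b) the arc is also residual for $q$, so $p-q$ increases along it by at most its slack for $p$. $\triangle$

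Part (a) also holds for fractional flows and uncapacitated arcs, if each arc is counted with weight $|x^p_e-x^q_e|$.

The state $\max(q_1,\dots,q_m)$ has the pointwise maximum as its potential. The first $q_i$ that attains the maximum at a node is "active" there. If the states active at the two ends of an arc have the same flow on it, we use that flow. Otherwise the arc is a "junction", and it gets the smallest compatible flow. Minima are defined in the same way. Reversing all arcs and negating all potentials and supplies interchanges maxima and minima.

LEMMA 2: *The maximum $q$ is a state, and $\partial q(v)\le\partial q_i(v)$ if $q_i$ is active at $v$. The difference is at most the number of junctions at $v$. For minima the inequality is reversed.*

*Proof:* Let $q_i$ and $q_j$, $i\ne j$, be active at the tail and at the head of $e$. Then $w_e(q_i)\le w_e(q)\le w_e(q_j)$. The rule for ties gives $w_e(q_i)<w_e(q_j)$. So a common flow value is compatible with $q$, and in all cases $x^{q_i}_e\ge x^q_e\ge x^{q_j}_e$. $\triangle$

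The norm of a vector with sum zero is twice the sum of its positive entries. Lemma 2 therefore shows that a maximum or minimum $q$ satisfies

$$\|\partial q-b\|\le\sum_i\|\partial q_i-b\| \tag{3}$$

for every supply vector $b$. It also shows that

$$\|\partial\max(q,p)-\partial q\|\le2\kappa(p,q),\qquad \|\partial\min(p,q)-\partial p\|\le2\kappa(p,q). \tag{4}$$

A state of a connected network is "basic" if its potential vanishes at a fixed root and its reduced costs vanish on a spanning tree. There are at most $4^M$ basic states.

LEMMA 3: *For every state of a connected network there is a basic state with the same flow, in which each slack is at most $M$ times as large.*

*Proof:* Consider the potentials that are compatible with the flow, vanish at the root, and keep the zero slacks zero. They form a pointed polyhedron. Minimize over it the sum of the ratios of new slack to old slack, taken over the arcs of positive old slack. The minimum is at most $M$ and is attained at a vertex. $\triangle$

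LEMMA 4: *Let $g_1,\dots,g_k$ be real and let $\Gamma\ge2$. The nonzero numbers $|\sum a_ig_i|$, with integers $|a_i|\le\Gamma$, lie in $O(k^2\ln(k\Gamma))$ dyadic intervals $[2^j,2^{j+1})$.*

*Proof:* Any $k+1$ coefficient vectors satisfy a nontrivial integer relation whose coefficients have absolute value at most $H=k!\,\Gamma^k$. So there are no $k+1$ such numbers with each more than $kH$ times the next. Hence $k$ intervals, each with endpoint ratio $kH$, cover them all. $\triangle$

LEMMA 5: *Draw $j$ members independently and uniformly from a finite family of potentials. With probability at least $1-M^{-2}$, at every node at most a fraction $3L/j$ of the family exceeds all the members drawn.*

*Proof:* We may assume $3L<j$. At a given node, order the family by value. The top fraction $3L/j$, rounded up, is missed with probability at most $e^{-3L}$. $\triangle$

## 3. THE SINGLE STAGE SIGNATURE METHOD

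Call a spanning tree of the complete bipartite graph "admissible" if column $n$ has degree one and every other column has degree two. Such a tree is primal feasible for the assignment problem [1, 2]. Let (TP) be the transportation problem with supplies $n,\dots,n$ and demands $n+1,\dots,n+1,1$. The following fact is known (*see* [3]).

LEMMA 6: *(TP) is nondegenerate, and its feasible trees are the admissible trees.*

*Proof:* In a feasible tree every column $j<n$ has degree at least two. Since there are $2n-1$ edges, the tree is admissible. Conversely, remove a column $j<n$ from an admissible tree. If the part not containing column $n$ has $k$ rows, it has $k-1$ columns. So the two edges at $j$ carry the positive flows $n+1-k$ and $k$. The edge at column $n$ carries one unit. $\triangle$

The method starts with any admissible tree, and with any $d$ that is zero on the tree and positive elsewhere. For large $t$ the tree satisfies the relaxed dual constraints $u_i+v_j\le c_{ij}+td_{ij}$. Decrease $t$ until the constraint of a non-tree edge becomes tight. Adjoin this edge, and delete the other edge of the resulting cycle that meets the same column. The signature does not change. Continue until $t=0$. The last tree is admissible and dual feasible, so it solves the assignment problem.

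Ties are removed by a small generic perturbation of $c$. By Lemma 6 every iteration is a nondegenerate simplex pivot for (TP), and it changes $dx$. The iterations therefore occur at distinct breakpoints of (TP) with costs $c+td$. The next three sections bound the number of these breakpoints.

## 4. CUTTING A STATE BY OTHER STATES

DEFINITION 2: Let $p$ be a state, and let $q_1,\dots,q_m$ be states, called "references". The "label" of a node $v$ is $\{j:q_j(v)<p(v)\}$. The "region" of a set $I\subseteq\{1,\dots,m\}$ is

$$V_I=\{v:\ q_i(v)<q_j(v)\ \text{ for all } i\in I,\ j\notin I\}.$$

Every node lies in the region of its label. The regions do not depend on $p$. A node lies in $V_I$ for at most $m$ nonempty sets $I$.

The first lemma divides a path according to the labels.

LEMMA 7: *Let $P$ be a residual path of $p$ that avoids every $X(p,q_j)$, and let $s\ge w(P)$. Call $v$ "near" $q_j$ if $|p(v)-q_j(v)|\le4s$. By deleting arcs, $P$ can be divided into at most $m$ "jumps" and at most $(m+1)^2$ "runs". A jump is a subpath whose two ends are near the same reference. A run is a subpath with a constant label and with no node near any reference.*

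*Proof:* Follow $P$. On meeting a node near some $q_j$, make a jump to the last node of $P$ near $q_j$, and continue from the next node. Each reference is used at most once. At most $m+1$ subpaths remain, and they contain no near nodes. By Lemma 1(b) the label can only shrink along each of them. $\triangle$

The next lemma places every run in a state of a subnetwork. The total defect grows only polynomially with $m$, although there may be exponentially many labels.

LEMMA 8: *Let $\kappa=\sum_j\kappa(p,q_j)$. For $I\ne\emptyset$ put $G_I=\max(q_j:j\in I)$. Let $b_I$ be the net outflow vector of the flow of $G_I$, restricted to the subnetwork induced by $V_I$. These subnetworks have states $p_I$ such that $p_I$ agrees with $p$ on the nodes with label $I$ and on the arcs between them, and*

$$\sum_{I\neq\emptyset}\|\partial p_I-b_I\|\le30m^2\kappa .$$

*Proof:* Put $U_I=\min(p,\,q_j:j\notin I)$, with $p$ listed first, and $T_I=\{U_I>G_I\}\subseteq V_I$. Let $p_I$ be the restriction of $\max(G_I,U_I)$ to $V_I$. It agrees with $p$ as required.

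Put $\sigma_I=\kappa(U_I,G_I)$. By (4), the net outflows of $\max(G_I,U_I)$ and $G_I$ differ by at most $2\sigma_I$ in norm. If their flows differ on an arc with exactly one end in $V_I$, that arc belongs to $X(U_I,G_I)$. Hence $\|\partial p_I-b_I\|\le3\sigma_I$.

Let $\tilde q_j=\min(p,q_j)$. Let $X$ be the union of all the sets $X(p,q_j)$ and $X(\tilde q_i,\tilde q_j)$. By Lemma 1 and (4), $|X|\le2m\kappa$. We claim that $X$ contains every junction $e$ of $U_I$, and every junction $e$ of $G_I$ that has an end in $T_I$.

A junction between $p$ and $q_j$ lies in $X(p,q_j)$. In the other cases two references $q_i,q_j$ are active at the ends of $e$, and $e$ meets both $\{p>q_i\}$ and $\{p>q_j\}$. Suppose $e\notin X(p,q_i)\cup X(p,q_j)$. Then $\tilde q_i$ and $\tilde q_j$ have on $e$ the flows of $q_i$ and $q_j$, which differ. The function $\tilde q_i-\tilde q_j$ is nonnegative at one end of $e$ and nonpositive at the other. Unless it vanishes at both ends, $e\in X$. If it does vanish at both, take an end where $q_i\neq q_j$. Both references are at least $p$ there, so both have the flow of $p$ on $e$. This contradiction proves the claim.

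Let $\omega(v)$ be the number of arcs of $X$ at $v$, plus the sum of $|\partial p(v)-\partial q_j(v)|$ over all $j$ with $q_j(v)<p(v)$. Then $\sum_v\omega(v)\le5m\kappa$. For $v\in T_I$, Lemma 2 and the claim show that $\partial U_I(v)$ and $\partial G_I(v)$ are both within $\omega(v)$ of $\partial p(v)$. Each node lies in at most $m$ of the sets $T_I$. Hence $\sum_I\sigma_I\le10m^2\kappa$. $\triangle$

We now need references that make the regions small. When a state rises above a fixed state on few nodes, samples from its own family suffice.

LEMMA 9: *Let $W$ be a state. Let $F$ be a family of at most $4^M$ states $p\ge W$, each with $|\{p>W\}|\le\sigma$ and $\|\partial p-\partial W\|\le\tau$. Then $F$ can be divided into at most $2M+1$ parts, each with a list of $O(L^3)$ references that includes $W$, so that the following holds. For each $p$ in a part, $\sum_j\kappa(p,q_j)=O(L^4\tau)$, and the label $I$ of every node of $\{p>W\}$ satisfies $|V_I|\le\sigma$.*

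*Proof:* It suffices to find a list that serves half of $F$, and then to repeat with the rest.

For each $i$ with $1\le2^i\le10M$, draw $\lceil20L\rceil$ groups of $2^i$ random members. Number the members of a group by strings of $i$ bits. Each bit divides the group into two halves. The references are $W$ and the states $W_A=\max(W,\,q:q\in A)$, where $A$ is a group or a half.

By (3), $\|\partial W_A-\partial W\|\le|A|\tau$. With probability $1-o(1)$ the conclusion of Lemma 5 holds for every $A$. The average of $\kappa(p,W_A)$ over $F$ is then at most $(1+3L)\tau$. By Markov's inequality, nine tenths of $F$ satisfy the required bound on the sum.

Fix $p$ and $v\in\{p>W\}$. Let $f$ be the fraction of members $q$ with $q(v)\ge p(v)$. For nine tenths of the states $p$, we have $f\ge1/(10M)$ at every node. Choose $i$ with $1/2<2^if\le1$. A group of size $2^i$ contains exactly one such $q$ with probability at least $1/(2e)$. So some group does, except with probability $M^{-4}$.

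For that group, the label $I$ of $v$ contains $W$, and it contains $W_A$ exactly when $q\notin A$. At a node of $V_I$ the maximum of the group therefore exceeds $W$, and only $q$ can attain it. Thus $V_I\subseteq\{q>W\}$. Combining these estimates, some outcome serves half of $F$. $\triangle$

In general we use a kind of ham sandwich theorem. One potential bisects many sets at once, and its defect does not depend on their number.

LEMMA 10: *Let the network be connected, let $1\le\tau\le M$, and let $V_1,\dots,V_k$ be nonempty sets of nodes. There is a family of $\exp O(k^2\ln(kM))$ states, each of defect at most $15\tau$, with the following property. For every basic state $p$ of defect $\tau$ there are a member $r$ and a potential $r_p$ such that*

$$|w_e(r_p)-w_e(r)|\le|w_e(r)|/(10M)\quad\text{for all } e, \tag{5}$$

*and each of the sets $\{p>r_p\}$ and $\{p<r_p\}$ contains at most two thirds of each $V_j$.*

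*Proof:* Add a node $o$, whose potential is always zero. Join it to every node in both directions by uncapacitated arcs of cost $\Lambda=1+\sum|c_e|$. Basic states extend to this network with zero flow on the new arcs. For $y\in\mathbb R^k$ put $z(y)=\sum_jy_j\mathbf 1_{V_j}/|V_j|$. Consider the supplies $b+z(y)$, balanced at $o$.

Let $\eta=1/(7M)$. Triangulate $[-6\tau,6\tau]^k$ into $\exp O(k\ln(kM))$ simplices of diameter at most $\eta$. At every vertex of the triangulation choose an optimal flow, and an optimal potential determined by a spanning tree. Interpolate the potentials linearly on each simplex, and call the result $\pi(y)$.

Suppose that two vertices of a simplex give an arc different reduced costs. Lemma 1(a), applied to suitable translates, shows that their flows on this arc differ by at most $\eta$. Take the flow at one vertex of the simplex, and move every value that is within $\eta$ of a bound to that bound. The resulting flow $\hat x$ is compatible with $\pi(y)$ throughout the simplex. On $V$ it satisfies $\|\partial\hat x-b-z(y)\|\le1$.

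Put $S^+=\{p>\pi(y)\}$ and $S^-=\{p<\pi(y)\}$. By Lemma 1(a), $\partial p-\partial\hat x$ has a nonnegative sum on $S^+$ and a nonpositive sum on $S^-$. Hence

$$\sum_jy_j\,\frac{|S^+\cap V_j|-|S^-\cap V_j|}{|V_j|}\le\tau+1. \tag{6}$$

Let $O_j^\pm$ be the open set of those $y$ for which $S^\pm$ contains more than two thirds of $V_j$. The sets $O_j^+$ and $O_j^-$ are disjoint. Suppose that all these sets cover the ball $\|y\|\le6\tau$. A partition of unity then gives a continuous map $g$ with $\|g\|=1$, such that $g_j>0$ only on $O_j^+$ and $g_j<0$ only on $O_j^-$. By Brouwer's theorem, $y=6\tau g(y)$ for some $y$. At this point the left side of (6) exceeds $2\tau$, a contradiction. So some $\pi(y)$ has the bisection property.

An arc at $o$ with $\hat x_e>0$ has potential $\pm\Lambda$ at its other end, which therefore lies in $S^+\cup S^-$. By Lemma 1(a) these arcs carry at most $8\tau$ units in total. After their removal, $\hat x$ has defect at most $15\tau$. By total unimodularity, it is a convex combination of 0–1 flows obtained by rounding its values and its net outflows up or down. Since $b$ is integral, one of these flows has defect at most $15\tau$. This flow is compatible with every potential of the simplex.

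It remains to obtain a small family. Write $\pi(y)=\sum_{i=0}^k\theta_i\pi_i$, where the $\pi_i$ are the potentials at the vertices of the simplex. Consider the barycentric vectors that preserve all the inequalities $\pi(y)(v)\ge p(v)$ and $\pi(y)(v)\le p(v)$ that hold. They form a polytope. Move $\theta$ to one of its vertices, and let $r_p$ be the resulting potential. The sets $S^\pm$ can only shrink.

By Cramer's rule the $\theta_i$ are proportional to the absolute values of determinants of order $k$, whose entries are $0$, $1$ or of the form $\pi_i(v)-p(v)$. Each determinant is an integer combination of at most $(M+2)^k$ fixed monomials in the costs and $\Lambda$, with coefficients bounded by $k!(2M)^k$. By Lemma 4 the nonzero values lie in $\exp O(k\ln(kM))$ dyadic intervals.

Round these values down to powers of $1+1/(10M)$ and normalize them. Let $r$ be the corresponding convex combination of the $\pi_i$. There are $\exp O(k^2\ln(kM))$ possibilities for $r$, and we fix one compatible flow of defect at most $15\tau$ for each. On any arc no two of the numbers $w_e(\pi_i)$ have opposite signs. This gives (5). $\triangle$

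## 5. A DICTIONARY FOR PATH COSTS

DEFINITION 3: An "$(\alpha,Q)$-dictionary" for a network with supplies $b$ is a finite set $D\subset\mathbb R$, containing $0$, with the following property. Every state of defect $\tau$ has a set $B$ of at most $\alpha\tau$ arcs such that each residual path $P$ avoiding $B$ satisfies

$$\operatorname{dist}(c(P),D)\le Q\,w(P).$$

The set $B$ depends on the state, but $D$ does not.

THEOREM 11: *There are $\Psi=\exp O(\varphi(M))$ and $Q=M^{O(L)}$ such that every network, with any real costs and any supply vector, has a $(\Psi,Q)$-dictionary with $\ln|D|\le\Psi$.*

*Proof:* Let $\varepsilon=(\ln L/L)^{1/4}$ and $a=\lceil C/\varepsilon\rceil$, where $C$ is a large constant. Put

$$K_1=\lceil L\rceil^a,\qquad K_2=K_1^a,\qquad K_3=K_2^a,\qquad R=\lceil\log_{3/2}K_3\rceil .$$

Then $M^\varepsilon=e^{\varphi(M)}$ and $\ln K_3=O(\varphi(M))$. For large $M$ we have $K_3\le M$ and $R\le3L$. The exponents written $O(1)$ below do not depend on $C$.

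Components can be treated separately. Keep $M$ fixed and consider a connected network with $\nu$ nodes. We prove by induction on $\nu$ that $\alpha$ and $\ln|D|$ can both be bounded by $A\nu^\varepsilon$, where $A=K_3^{O(1)}$. The case $\nu=1$ is trivial.

The flows of the states of defect zero are optimal for (FP), so they all have the same compatible potentials. Take the maximum of $\pi(u)-\pi(v)$ over these potentials. For a residual path $P$ from $u$ to $v$, this number lies between $c(P)-w(P)$ and $c(P)$. Thus $M^2$ numbers serve for defect zero. For defects above $M$ we take $B=E$.

Now fix a defect $\tau$ with $1\le\tau\le M$. By Lemma 3 it suffices to treat basic states, at the cost of a factor $M$ in $Q$.

*Step 1. Choosing the references.* We divide the basic states of defect $\tau$ into classes, in $R$ rounds. Each class has a list of states. A member $p$ uses translates of them, by constants that depend on $p$, as its "main references". Initially there is one class, with the empty list.

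The "pattern" of references $q_1,\dots,q_m$ consists of the signs of $q_i(v)-q_j(v)$ at all nodes, and the signs of $c_e-q_i(u)+q_j(v)$ on all arcs $e=(u,v)$. It determines all the regions $V_I$ and all the vectors $b_I$. Each sign compares the difference of two translation constants with a fixed number. So the translates of a given list have at most $(4M+1)^{m^2}$ patterns. At the start of a round, all members of a class have the same pattern. The round has three parts.

(a) At most $(m+1)K_3$ regions have more than $\nu/K_3$ nodes. Apply Lemma 10 to these regions, and split the class according to $r$. Put $\delta_p=r_p-r$.

Let $5\rho(u,v)$ be the minimum, over undirected paths from $u$ to $v$, of the largest $|w_e(r)|$ on the path. Then $\rho$ satisfies the ultrametric inequality. By its definition and by (5),

$$5\rho(u,v)\le|w_e(r)|\ \text{ if $e$ joins $u$ and $v$},\qquad|\delta_p(u)-\delta_p(v)|\le\rho(u,v)/2\ \text{ for all }u,v. \tag{7}$$

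Any two balls of $\rho$ are nested or disjoint. Choose one node, called an "anchor", from each minimal ball with more than $\nu/K_1$ nodes. There are at most $K_1$ anchors. Let $h(v)$ be the distance from $v$ to the nearest anchor.

(b) For an anchor $z$ put $p^z=p-\delta_p(z)$ and $r_z^\pm=r\pm\rho(\cdot,z)/2$. By (7), the $r_z^\pm$ are states with the flow of $r$. Draw $K_2$ members $q$ of the class, and put

$$W_z^+=\max(r_z^+,\ \text{all } q^z),\qquad W_z^-=\min(r_z^-,\ \text{all } q^z).$$

By (3) these states have defect at most $(K_2+15)\tau$. Fix a sample for which the conclusion of Lemma 5 holds for every anchor and in both directions. Over the class, the average of $|\{p^z>W_z^+\}|$ is then at most $3L\nu/K_2$, and the average of $\kappa(p^z,W_z^+)$ is at most $7L\tau$. By Markov's inequality, at least half of the class satisfies, for every anchor,

$$|\{p^z>W_z^+\}|\le24K_1L\nu/K_2,\qquad\kappa(p^z,W_z^+)\le56K_1L\tau, \tag{8}$$

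together with the same bounds for $|\{p^z<W_z^-\}|$ and $\kappa(W_z^-,p^z)$. These members form a new class. Repeat the sampling with the remaining members. At most $2M+1$ classes result.

(c) Append all the states $r_z^\pm$ and $q^z$ to the list. The member $p$ translates them by $\delta_p(z)$. Split the class according to the new pattern.

After $R$ rounds we have $m\le RK_1(K_2+2)$, and at most $\exp(K_3^{O(1)})$ classes have been formed. We claim the following.

(i) *Suppose that in every round $|p(v)-r_p(v)|>h(v)$, and $W_z^-(v)<p^z(v)<W_z^+(v)$ for all anchors. Then the label $I$ of $v$ for the main references is nonempty, and $|V_I|\le\nu/K_3$.*

Consider one round, and let $z$ be the anchor nearest to $v$. Suppose that $p(v)>r_p(v)+h(v)$. By (7), $p^z(v)>r_z^+(v)$. Hence some sampled $q$ satisfies $r_z^+(v)<p^z(v)<q^z(v)$. The new region of $v$ therefore lies in $\{q^z>r_z^+\}$, and by (7) this set lies in $\{q>r_q\}$. In the opposite case the new region lies in $\{q<r_q\}$. In both cases the label is nonempty. The new region also lies in the old one. If the old region had more than $\nu/K_3$ nodes, then by Lemma 10 it loses at least a third of them. This proves (i).

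*Step 2. Nodes where $p$ is close to $r_p$.* Fix $p$ and a round. If $h(v)>0$, call $\{u:\rho(u,v)<h(v)\}$ a "valley". The valleys partition $\{h>0\}$. A valley is a ball without anchors, so it has at most $\nu/K_1$ nodes.

Since there are at most $M$ nodes, we can choose $\mu\in[1,2]$ such that

$$\bigl|\,|p(v)-r_p(v)|-\mu h(v)\bigr|\ge h(v)/(4M)\quad\text{for all }v. \tag{9}$$

By (7), the potentials $r^\pm=r_p\pm\mu h$ are states with the flow of $r$. Put $\bar p=\min(\max(r^-,p),r^+)$. By (3), $\|\partial\bar p-\partial r\|\le16\tau$.

Let an arc $e$ join a node $u$ of a valley to a node $v$ outside that valley. Then $h(u)$ and $h(v)$ are at most $\rho(u,v)$. So

$$|w_e(\bar p)-w_e(r)|\le4.5\rho(u,v)\le0.9|w_e(r)|.$$

Thus $\bar p$ has the flow of $r$ on $e$, and its slack there is at least $h(u)/2$. This gives the following.

(ii) *Give each valley the supplies of the restricted flow of $r$. The restrictions of $\bar p$ to the valleys have total defect at most $16\tau$.*

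For anchors $z,z'$ with $\gamma=\rho(z,z')>0$, put $f=p-r-\delta_p(z)$. Choose $\mu'\in[\gamma,2\gamma]$ at distance at least $\gamma/(4M)$ from all values of $|f|$. Call the two states $r+\delta_p(z)\pm\mu'$ "barriers". Let $P$ be a residual path of slack $s$ that avoids $X(p,q)$ for every barrier $q$.

(iii) *If the nodes $u$ and $v$ of $P$ are each near $r^+$ or $r^-$, then $p(u)-p(v)$ is within $172Ms$ of $r(u)-r(v)$.*

By (9), at both nodes $h\le16Ms$ and $|p-r_p|\le36Ms$. Let $z,z'$ be their nearest anchors, and let $\gamma=\rho(z,z')$. If $\gamma\le200Ms$, then $\rho(u,v)\le200Ms$, and (iii) follows from (7).

Otherwise $\rho(u,v)=\gamma$. So between $u$ and $v$ the path has an arc with $|w_e(r)|\ge5\gamma$. Along this arc $f$ changes by more than $4\gamma$, so $|f|>2\gamma$ at one of its ends. At $u$ and $v$ we have $|f|\le36Ms+\gamma/2<\gamma$. Hence $f$ passes upwards through $\mu'$ or $-\mu'$ on some arc of $P$. Since $s<\gamma/(4M)$, this contradicts Lemma 1(b). This proves (iii).

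*Step 3. The smaller states.* We associate with $p$ three kinds of states on subnetworks.

The first kind consists of the restrictions of $\bar p$ to the valleys, for all rounds.

For the second kind, fix a round, an anchor $z$ and a class formed in (b). By (4) and (8), Lemma 9 applies to the family of states $p'=\max(W_z^+,p^z)$. Apply Lemma 8 to $p'$ with the resulting references, and keep the regions with at most $24K_1L\nu/K_2$ nodes. Treat $W_z^-$ symmetrically.

For the third kind, apply Lemma 8 to $p$ with its main references, and keep the regions with at most $\nu/K_3$ nodes.

Split all these subnetworks into components. As $p$ varies, at most $\exp(K_3^{O(1)})$ pairs of a subnetwork and a supply vector occur. Each of them has a dictionary by induction.

Let $B$ contain the exceptional arcs of all the smaller states of $p$. Add the sets $X(p,q)$, where $q$ is a barrier, one of the states $r^\pm$ or $W_z^\pm+\delta_p(z)$, or a main reference. Add also the corresponding sets for the states $p'$ and their references. At most $K_3^{O(1)}\tau$ arcs are added.

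*Step 4. Dividing a path.* Let $P$ avoid $B$, and put $s=w(P)$. First apply Lemma 7 with the states $r^\pm$ of all rounds. Consider a run that lies between $r^-$ and $r^+$ for some round. It is a residual path of $\bar p$. If it left a valley at $u$, Step 2 would give $h(u)\le2s$, and $u$ would be near $r^+$ or $r^-$. So this run lies in a state of the first kind.

Divide every other run by Lemma 7, with the references $W_z^\pm+\delta_p(z)$ of all rounds. A new run that lies above some $W_z^++\delta_p(z)$ is a residual path of the corresponding $p'$. Divide it once more, with the references of Lemma 9. The resulting runs lie in states of the second kind. Runs that lie below some $W_z^-+\delta_p(z)$ are treated symmetrically.

All nodes of the remaining runs satisfy the hypothesis of (i). Divide these runs with the main references. The resulting runs lie in states of the third kind.

Every final run has the same cost and the same slack in its smaller state as in $p$. Lemmas 7, 8 and 9, with (ii) and (8), give the following bounds.

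| Kind | Nodes in each state | Runs of $P$ | Total defect |
|---|---|---|---|
| 1 | $\nu/K_1$ | $L^{O(1)}$ | $L^{O(1)}\tau$ |
| 2 | $\nu/\sqrt{K_2}$ | $K_1^{O(1)}$ | $K_1^{O(1)}\tau$ |
| 3 | $\nu/K_3$ | $K_2^{O(1)}$ | $K_2^{O(1)}\tau$ |

Write the entries of row $i$ as $\nu/k_i$, $n_i$ and $n_i\tau$. The three numbers $k_i^\varepsilon$ are at least $L^C$, $K_1^{C/2}$ and $K_2^C$. So for large $C$ we have $n_i\le k_i^\varepsilon/4$ in every row.

*Step 5. Counting.* Let $D_0$ contain $0$, the numbers $\pm c_e$, and all differences $q(u)-q(v)$. Here $q$ ranges over the states $r$ and $W_z^\pm$, the lists of all classes, and the references from Lemma 9. Translation does not change these differences, so $\ln|D_0|\le K_3^{O(1)}$.

The division of $P$ has at most $K_3^{O(1)}$ jumps and deleted arcs. By (2) and (iii), the cost of each of them is within $200Ms$ of $D_0$. Let $D_\tau$ consist of all sums of that many elements of $D_0$ and, for $i=1,2,3$, of $n_i$ elements of dictionaries of kind $i$. Then both $\ln|D_\tau|$ and $|B|/\tau$ are at most

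$$K_3^{O(1)}+\sum_{i=1}^3n_iA(\nu/k_i)^\varepsilon\le K_3^{O(1)}+\tfrac34A\nu^\varepsilon .$$

Let $D$ be the union of these sets over all defects. The induction closes when $A$ is a sufficiently large fixed power of $K_3$.

Finally, the slacks of the runs add up to at most $s$. Including the factor from Lemma 3, the error constant satisfies $Q(\nu)\le M\,(Q(\nu/2)+M^{O(1)})$. Hence $Q=M^{O(L)}$. $\triangle$

## 6. COUNTING THE BREAKPOINTS

We need a decomposition that works for all sizes of slack at once.

LEMMA 12: *Let $H$ be a digraph with at most $M$ nodes, whose arcs have nonnegative weights and nonnegative lengths. Let $S$ be the total length, and let $H_s$ consist of the arcs of weight at most $s$. For every $\ell>0$ there is a set $Y$ of $O(SL^2/\ell)$ arcs with the following property. For every $s$, any two nodes in the same strong component of $H_s-Y$ are joined in $H_s$, in both directions, by paths of length at most $\ell$.*

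*Proof:* Assume $S>0$. Start with $Y$ empty and treat the weights $s$ in decreasing order. Suppose that a strong component of $H_s-Y$ has nodes $u,v$ whose distance inside the component exceeds $\ell$. Within the component, the out-ball of $u$ and the in-ball of $v$ of radius $\ell/2$ are disjoint. One of them, say the first, has at most half of its nodes.

Let $g(y)$ be the number of arcs of the component that leave the out-ball of radius $y$. Put $f(y)=S/M+\int_0^yg$. Since $f\le S+S/M$, some $y\le\ell/2$ satisfies $g(y)\le2f(y)\ln(M+1)/\ell$. Add these $g(y)$ arcs to $Y$, and repeat.

Give each node the mass $S/M$ plus the total length of its incident arcs. Then $f(y)$ is at most the mass of the ball, and the total mass is at most $3S$. A node lies in a chosen ball at most $\log_2M$ times, because its component is halved each time. $\triangle$

Now give (FP) the costs $c_t=c+td$. At a breakpoint $t$ there are two optimal 0–1 flows with different values of $dx$. So we can fix a state $p_t$ of defect zero that has a residual cycle $C_t$ with zero slack and $d(C_t)\ne0$. Let $\Psi$ and $Q$ be as in Theorem 11.

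DEFINITION 4: Let $T$ be a set of breakpoints with convex hull $J$. It is "$N$-tame" if there is a set $\mathcal F$ of at most $e^{2\Psi}$ affine functions, containing $0$, with the following property. For each $t\in T$ there are arc lengths $\lambda_e\in[0,1]$, of sum at most $N$, such that every residual path $P$ of $p_t$ with $\lambda(P)<1$ has an $f\in\mathcal F$ satisfying

$$|c_{t'}(P)-f(t')|\le2Q\,w(P)\quad\text{for all }t'\in J. \tag{10}$$

Here $w(P)$ is the slack in $p_t$.

LEMMA 13: *Every $N$-tame set is the union of at most $\exp(\Psi^2L^{O(1)})$ sets, each of which is a single point or is $N/2$-tame.*

*Proof:* Let $\ell=\lceil C'\Psi L^4\rceil$ for a large constant $C'$, and let $\eta=1/(16M^2Q)$. Let $\mathcal F^*$ consist of all signed sums of at most $4\ell+3$ terms, each being a member of $\mathcal F$ or the cost function of an arc. Let $Z$ consist of the two ends of $J$ and the zeros of the nonconstant members of $\mathcal F^*$.

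For $z\in Z$ we have $|t-z|=|c_z(C_t)|/|d(C_t)|$. By Lemma 4, the nonzero values of this distance lie in $M^{O(1)}$ dyadic intervals. Group the points of $T\setminus Z$ by their nearest point of $Z$ and by the dyadic interval of the distance. Divide each group into $O(1/\eta)$ sets $T'$ whose hulls $J'$ satisfy

$$|J'|\le\eta\operatorname{dist}(t,Z)\le\eta|J|\quad\text{for all }t\in T'. \tag{11}$$

The points of $T\cap Z$ are taken singly. The number of sets is as stated. It remains to show that each $T'$ with at least two points is $N/2$-tame.

Let $J'=[t_0,t_1]$. Take dictionaries for the costs $c_{t_0}$ and $c_{t_1}$. Let $\mathcal F'$ consist of the affine functions whose values at $t_0$ and $t_1$ lie in the respective dictionaries. Fix $t\in T'$, with its lengths $\lambda$. Call a residual path of $p_t$ "bad" if no member of $\mathcal F'$ satisfies (10) on $J'$. We need new lengths, of sum at most $N/2$, that give every bad path length at least one.

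Suppose that there are none. By linear programming duality, a maximum fractional packing of bad paths, with unit arc capacities, has value $y^*>N/2$. Since a bad path exists, $y^*\ge1$. Draw $y=\lceil y^*\rceil$ paths independently, in proportion to the packing. A given arc is used $j$ or more times with probability at most $2^j/j!$. So there is a list of $y>N/2$ bad paths that uses each arc $O(L)$ times. We show that one of these paths is not bad.

*An auxiliary graph.* Divide each listed path $P$ into "pieces" by taking alternately a longest initial subpath with $\lambda<1$ and a single arc. This gives at most $2\lambda(P)+1$ pieces that contain an arc.

Let $H$ contain the residual arcs of $p_t$, with their cost functions, their lengths $\lambda$, and their slacks as weights. For each piece add a "return arc" from its last node to its first. The return arc has length one. Its weight is the slack of the piece, and its cost function is minus that of the piece. The total length of $H$ is $O(Ly)$. Lemma 12 gives a set $Y$ of $O(L^3y/\ell)$ arcs.

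*Short closed walks have small slope.* Let $\Omega$ be a closed walk in $H_s$ that consists of two paths of length at most $\ell$ and at most one further arc. It has at most $2M$ arcs. The division used above splits it into at most $4\ell+3$ residual paths with $\lambda<1$, single residual arcs, and return arcs. By (10), its cost function is within $2MQs$ of some $f\in\mathcal F^*$ throughout $J$.

The cost of $\Omega$ at $t$ is a signed sum of weights, so $|f(t)|\le4MQs$. By (11), $f$ varies by at most $\eta|f(t)|$ on $J'$. The difference between $f$ and the cost of $\Omega$ is affine and is bounded by $2MQs$ on $J$. So it varies by at most $4MQs\eta$ on $J'$. The slope $d(\Omega)$ therefore satisfies

$$|d(\Omega)|\,|J'|\le8MQs\eta=s/(2M). \tag{12}$$

*All remaining cycles have small slope.* Let $\Gamma$ be a cycle of $H-Y$, with largest weight $s$. Fix a node $o$ on it. For each node $v$ of $\Gamma$, choose in $H_s$ a path $P_v$ from $o$ to $v$ and a path $P'_v$ from $v$ to $o$, both of length at most $\ell$. Then

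$$d(\Gamma)=\sum_{e=(u,v)\in\Gamma}\bigl(d(P_u\,e\,P'_v)-d(P_v\,P'_v)\bigr).$$

By (12), $|d(\Gamma)|\,|J'|\le s$. This is at most the total weight of $\Gamma$.

*Moving to the ends of $J'$.* For $i=0,1$, give each arc of $H-Y$ its weight plus $t_i-t$ times its slope. We have just shown that no cycle is negative. So there is a function $\xi_i$ such that every arc $e=(u,v)$ of $H-Y$ satisfies

$$\text{weight}(e)+(t_i-t)\,d(e)-\xi_i(u)+\xi_i(v)\ge0 .$$

Consider the potential $p_t+\xi_i$ with the costs $c_{t_i}$. For a residual arc outside $Y$, the inequality says that its reduced cost is nonnegative. For a return arc outside $Y$, it says that the reduced cost of its piece is at most twice the old slack. Change the flow on those residual arcs of $Y$ where compatibility fails. This gives a state for $c_{t_i}$ with defect at most $2|Y|$. By Theorem 11 it has an exceptional set $B_i$ of at most $2\Psi|Y|$ arcs.

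Discard every listed path that meets $Y\cup B_0\cup B_1$ or has a return arc in $Y$. At most $O(L\Psi|Y|)=O(L^4\Psi y/\ell)$ paths are discarded, which is fewer than $y$ when $C'$ is large. A remaining path $P$ is residual in both new states, with slack at most $2w(P)$. So for $i=0,1$, its cost $c_{t_i}(P)$ is within $2Qw(P)$ of the dictionary at $t_i$. Interpolation gives (10) on $J'$ with a member of $\mathcal F'$. Thus $P$ is not bad, a contradiction. $\triangle$

THEOREM 14: *For all real $c$ and $d$, the problem (FP) with unit capacities and costs $c+td$ has at most $\exp\exp O(\varphi(M))$ breakpoints.*

*Proof:* The set of all breakpoints is $M$-tame, with $\lambda\equiv1$ and $\mathcal F=\{0\}$. Apply Lemma 13 repeatedly, to depth $\lfloor\log_2M\rfloor+1$. We obtain $\exp(\Psi^2L^{O(1)})$ sets, each of which is a single point or is $N$-tame with $N<1$.

Take such a set with at least two points, and let $t$ belong to it. Removing one arc from $C_t$ leaves a path with zero slack and $\lambda<1$. By (10) its cost function belongs to $\mathcal F$. So the cost function of $C_t$ is one of at most $2Me^{2\Psi}$ nonconstant affine functions, and $t$ is its zero. The total number of breakpoints is therefore at most $\exp(\Psi^2L^{O(1)})$. $\triangle$

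THEOREM 15: *Each of the following numbers is at most $\exp\exp O(\varphi(n))=2^{n^{o(1)}}$:*

*(a) the number of breakpoints of an $n\times n$ assignment problem, dense or sparse, with real costs $c+td$;*

*(b) the number of breakpoints of a transportation or minimum cost flow problem with real costs $c+td$ and with $n^{O(1)}$ nodes and arcs, whose supplies and capacities are integers bounded by $n^{O(1)}$;*

*(c) the number of vertices of a planar projection of the $n\times n$ assignment polytope;*

*(d) the number of pivots of the method of section 3, for every initial admissible tree and every relaxation $d$ allowed there, when ties are resolved by perturbation.*

*Proof:* Replace each arc by parallel unit arcs. In a transportation problem the total supply serves as the capacity. Then $M=n^{O(1)}$ and $\varphi(M)=O(\varphi(n))$, so Theorem 14 gives (a) and (b). The vertices of the projection $x\mapsto(dx,cx)$ correspond to the linear pieces of the optimal values for $c+td$ and for $-c+td$. This gives (c). Part (d) follows from (b), applied to (TP). $\triangle$

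## 7. CONCLUDING REMARKS

1. The dictionaries are used only in the analysis. By the method of Eisner and Severance [7], the vertices of a projection can be listed by solving a proportional number of assignment problems. A quasiconcave function of two linear objectives attains its minimum at one of these vertices. For example, for nonnegative rational $c$ and $d$, an assignment minimizing $(cx)(dx)$ can be found exactly in time $2^{n^{o(1)}}$ times a polynomial in the input length. This problem is therefore not NP-hard, unless every problem in NP can be solved in time $2^{n^{o(1)}}$.

2. The bound (1) is not quasi-polynomial, and a gap remains between it and the lower bound $n^{\Omega(\log n)}$. The loss occurs in Theorem 11. If $\Psi$ could be taken polylogarithmic, section 6 would give a quasi-polynomial bound without change.

3. Theorem 15(d) is a guarantee for every choice of the linear relaxation. It does not improve the $O(n^2)$ pivots of the specially designed methods in [2, 17].

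4. The restriction on capacities in Theorem 15(b) cannot be dropped [6].

5. The proof depends on the level sets of node potentials, through Lemmas 1 and 2. It does not cover matchings in general graphs, and it treats only one parameter. Both extensions are left open.
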